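# Asynchronous EM Keeps the Rate of EM Under Arbitrary Delays With a Constant Number of Random Samples per Worker

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous versions of the Expectation-Maximization (EM) algorithm split the samples at random among many workers and perform the M step without waiting for all of them. Known rates that are free of delay bounds require the workers' own updates to be contractive, which typically needs more samples per worker than parameters. We remove this requirement. Suppose that EM contracts at rate $\rho$ in a model with $P$ parameters, and that the missing information of a sample has sub-exponential tails. Then, with high probability, asynchronous EM contracts at rate $\rho+\varepsilon$ per epoch once every worker holds of order $\varepsilon^{-2}\log^3(1/\varepsilon)$ samples and the total sample size $n$ is of order $\varepsilon^{-2}P\log^4 n$. The bound holds simultaneously for all schedules in which a worker performs one E step at a time. Delays may be unbounded and may depend on the data, late results are accepted, and no step size is used. If late results are discarded, as in the Distributed EM (DEM) algorithm, and the log likelihood is strongly concave, then one sample per worker already gives a dimension-free linear rate. Three counterexamples show that convergence can fail if the partition is not random, if results can arrive out of order, or if the subset size stays fixed as $\rho\to1$.

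## 1 Introduction

The E step dominates the cost of the EM algorithm (Dempster et al., 1977) on large data sets. It is easy to distribute, but a synchronous implementation runs at the speed of its slowest worker. Srivastava, DePalma and Liu (2019) proposed the DEM algorithm to avoid this wait. DEM partitions the samples at random among $K$ workers, and a manager performs the M step once a fraction of the workers have reported, reusing old results for the others. It extends the incremental EM of Neal and Hinton (1998) and has been adapted to other models (Liu et al., 2025).

Two questions remain from that work. First, its only assumption on the schedule is that every worker reports infinitely often, but its rate calculation concerns a subsequence with a fixed set of reporting workers. It does not bound the error under a general schedule. Second, DEM discards every result that misses its M step, so a persistently slow worker is never heard. Its authors suggested using these results. Doing so destroys the ascent function on which their theory rests.

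Existing theory answers these questions only under further restrictions. Analyses of incremental and federated EM take the order of updates to be cyclic or random (Gunawardana and Byrne, 2005; Karimi et al., 2019; Dieuleveut et al., 2021). Incremental aggregated gradient methods shrink the step size as the delay bound grows (Gürbüzbalaban et al., 2017; Feyzmahdavian and Johansson, 2023). The theory of unbounded delays is built on contraction in a maximum norm (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989).

The closest result to ours is due to Mishchenko et al. (2020). They average the workers' latest results, as DEM does, and obtain the synchronous rate per epoch under arbitrary delays, provided that every worker's map is a contraction. For EM, this asks that each subset resemble the full data in operator norm, as in Shamir et al. (2014). The subset size must then be at least proportional to the dimension $P$.

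We show that the subset size need not depend on the dimension at all.

- Theorem 4.1 shows that asynchronous EM, with late results accepted, has the rate of EM up to any $\varepsilon>0$. The required subset size does not depend on $P$, $K$, $n$ or the delays, although a single worker's map may have Lipschitz constant of order $P$.
- Theorem 4.2 gives DEM a dimension-free rate with no condition on the subset size. It covers incremental EM in every order of updates.
- Theorem 4.3 shows why the conditions of Theorem 4.1 are there. In particular, the classical model of total asynchrony does require subsets of size proportional to $P$, so no argument valid in that model can prove Theorem 4.1.

The proofs control the number and size of the oscillations of the whole parameter sequence. A worker can do harm by reading the parameter whenever it points in a direction that the worker's data amplify. For many workers to do this, the sequence must visit many directions. A sequence with few large oscillations cannot do so, and delaying a sequence does not add oscillations.

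Several tools come from elsewhere. Counting jumps and chaining along greedy partitions are standard in harmonic analysis (Bourgain, 1989; Jones et al., 2008). The fact that one worker's delays add up to at most the elapsed time was used for stochastic gradient descent by Koloskova et al. (2022) and Mishchenko et al. (2022). Two of our counterexamples use the triangular truncation of the Hilbert matrix (Kwapień and Pełczyński, 1970), which Oswald (1994) applied to successive over-relaxation.

## 2 Motivating example: a linear mixed-effects model

Let $y_i=x_i^T\theta+b_i+e_i$ for $i=1,\ldots,n$, where $x_i\in\mathbb R^P$, $e_i\sim N(0,1)$, and the random effects $b_i\sim N\{0,\rho/(1-\rho)\}$ are the missing data. The constant $\rho\in(0,1)$ is known. Each EM iteration multiplies the error $d=\theta-\hat\theta$ by exactly $\rho$, where $\hat\theta$ is the maximum likelihood estimate.

Split the samples into $K$ subsets of size $m$. Let $\hat\Sigma_k$ and $\hat\Sigma$ be the averages of $x_ix_i^T$ over subset $k$ and over all samples. If the result of worker $k$ used at iteration $t$ was computed from iterate $\tau_k(t)$, then

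$$d_t=\rho\,\hat\Sigma^{-1}\frac1K\sum_{k=1}^K\hat\Sigma_k\,d_{\tau_k(t)}. \tag{1}$$

For standard Gaussian covariates with $m\ll P\ll n$, the matrix $\hat\Sigma$ is close to the identity, while each $\hat\Sigma_k$ has rank $m$ and norm about $P/m$. The contraction of EM therefore comes from cancellation among the workers. The question is whether this cancellation survives when the workers use different iterates, chosen by an adversary who knows the data.

## 3 Basic setup of asynchronous EM

Let $z_1,\ldots,z_n$ be the observed samples, with $n=Km\ge3$. The complete-data density of a sample, with missing part $y$, is $f_0(y,z)\exp\{\theta^TS(y,z)-\omega(\theta,z)\}$ for $\theta\in\Theta\subseteq\mathbb R^P$. The function $\omega$ may depend on $z$ through covariates. Define

$$\psi(\theta,z)=\log\int f_0(y,z)\exp\{\theta^TS(y,z)\}\,dy .$$

Then $\nabla\psi$ is the conditional expectation of $S$, and $\nabla^2\psi$ is the missing information.

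Write $\psi_k$ for the average of $\psi(\cdot,z_i)$ over subset $k$, and $\bar\psi,\bar\omega$ for averages over all samples. The normalized log likelihood is $\mathcal L=\bar\psi-\bar\omega$. The M step and the EM map are

$$M(s)=\operatorname*{argmax}_{\theta\in\Theta}\{\theta^Ts-\bar\omega(\theta)\},\qquad G(s)=\nabla\bar\psi\{M(s)\}.$$

**Scheme 1.** After one synchronous iteration from $\theta_0$, the **manager** repeats two steps.

- (a) Wait for one or more new results, and overwrite the stored results of their senders.
- (b) Apply $M$ to the average of the $K$ stored results, and publish the new parameter.

**Worker** $k$ repeats two steps.

- (a) Once the manager has its previous result, read the latest published $\theta$.
- (b) Compute $\nabla\psi_k(\theta)$ and send it, or abandon the computation.

With $\operatorname{av}_k=K^{-1}\sum_{k=1}^K$, the iterates are

$$s_t=\operatorname{av}_k\nabla\psi_k(\theta_{\tau_k(t)}),\qquad\theta_t=M(s_t),\qquad 0\le\tau_k(t)\le t-1,\quad t\ge1. \tag{2}$$

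Worker $k$ *reports* at $t$ if $t=1$ or $\tau_k(t)\ne\tau_k(t-1)$. A schedule is *serial* if

$$\tau_k(p')\ge p-1\quad\text{whenever worker $k$ reports at times } p<p'. \tag{3}$$

Condition (3) says that a worker performs one E step at a time. It holds in Scheme 1, makes each $\tau_k$ nondecreasing, and puts no bound on the delays.

A schedule is *fresh* if $\tau_k(t)=t-1$ at every report. Fresh schedules are serial. They include incremental EM and DEM with any reporting fraction.

Following Mishchenko et al. (2020), we count progress in *epochs*:

$$T_0=0,\qquad T_{j+1}=\min\{t:\tau_k(t)\ge T_j\text{ for all }k\}.$$

An epoch of synchronous EM is one iteration. An epoch of DEM ends when every worker has reported once. For a serial schedule, all $T_j$ are finite exactly when every worker reports infinitely often.

## 4 Theory of asynchronous EM

### 4.1 Notation and assumptions

We write $|\cdot|$ for the Euclidean and operator norms, and $C,c$ for positive absolute constants whose values may change. We use the following assumptions.

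1. The samples are independent and identically distributed, the partition is independent of them, and $\Theta$ is closed and convex.
2. The function $\psi(\cdot,z)$ is finite on $\mathbb R^P$, and $\nabla^2\psi(\theta,z)\preceq A(z)$ for all $\theta$, where $\mathbb E\exp\{v^TA(z)v/\sigma\}\le2$ for every unit vector $v$.
3. Either $\nabla^2\psi$ does not depend on $\theta$, or $\Theta$ is bounded and $\nabla^2\psi(\cdot,z)$ is $B(z)$-Lipschitz on $\Theta$ with $\operatorname{diam}(\Theta)\,\mathbb EB(z)\le\sigma n^{10}$.

Assumption 1 describes the random partition of DEM. Assumption 2 restricts the missing information in each fixed direction and allows $|A(z)|$ to be of order $\sigma P$. In Section 2, with standard Gaussian covariates, it holds with $\sigma=3\rho$. It also holds with $A=xx^T$ for probit regression with sub-Gaussian covariates, and with $A=zz^T$ and $\sigma=C(1+|\theta^*|^2)$ for the mixture $\frac12N(\theta^*,I)+\frac12N(-\theta^*,I)$. Assumption 3 is used only to discretize $\Theta$.

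### 4.2 Rate of convergence with late results

Define

$$\Delta=\frac{\log^{3/2}(2m)}{\sqrt m}+\sqrt{\frac Pn}\,\log^2n .$$

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and $\Delta\le c$. With probability at least $1-1/n$, the data have the following property.*

*Let $\|\cdot\|\le|\cdot|$ be a norm, let $\hat s$ be a fixed point of $G$, and let $\mathcal B=\{s:\|s-\hat s\|\le r_*\}$ with $0<r_*\le\infty$. Suppose that on $\mathcal B$*

$$\|G(s)-G(s')\|\le\rho\|s-s'\|,\qquad|M(s)-M(s')|\le L\|s-s'\|,$$

*and that $q=\rho+\varepsilon<1$, where $\varepsilon=CL\sigma\Delta$. Let $\theta_0=M(s_0)$, where*

$$\|s_0-\hat s\|\le r_*\min\Big\{1,\frac{(1-\rho)(1-q)}{2\varepsilon}\Big\}.$$

*Then, for every serial schedule, the iterates $s_t$ stay in $\mathcal B$ and*

$$\|s_t-\hat s\|\le\frac{2u_t}{1-q}\|s_0-\hat s\|,\qquad\text{where}\quad u_0=1,\quad u_t=\rho\operatorname{av}_ku_{\tau_k(t)}+\varepsilon\max_ku_{\tau_k(t)}. \tag{4}$$

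*Moreover, $u_t\le(\rho+\varepsilon)^j$ for all $t\ge T_j$.*

All proofs are in the supplementary material. The event in the theorem does not involve the schedule, so the delays may be chosen with knowledge of the data and the iterates. If $\varepsilon\le(1-\rho)^2/3$, then every starting point in $\mathcal B$ is allowed.

The contraction hypothesis concerns only full-data EM. It holds on all of $\mathbb R^P$ in Section 2. It also holds near any nondegenerate interior mode, in a norm defined by the complete-data information, with $\rho$ arbitrarily close to the largest fraction of missing information.

The recursion (4) with $\varepsilon=0$ is exact for (1) when all the $\hat\Sigma_k$ are equal, because then $d_t=u_td_0$. Thus small random subsets obey, up to $\varepsilon$, the bound for workers that each hold the full data. The recursion also quantifies the gain from not waiting.

**Corollary 4.1.** *Let $x_t$ be the clock time of iteration $t$, with $x_0=x_1=0$. Suppose that, for every $t$, the age $x_t-x_{\tau_k(t)}$ is at most $D$ for all workers and at most $D_0$ for all but $\delta K$ of them. If $\eta=2(\delta+\varepsilon)/(1-\rho)<1$ and $\rho\eta^{-D_0/D}\le(1+\rho)/2$, then $u_t\le\eta^{x_t/D}$.*

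Suppose that a $\delta$-fraction of the workers need time $D/2$ for an E step and the others are much faster. Over time $D$, synchronous EM contracts by $\rho^2$, while the bound for Scheme 1 contracts by $\eta$. The factor $\eta$ tends to zero with $\delta+\varepsilon$.

### 4.3 Rate of convergence of DEM with subsets of any size

Fresh schedules retain the ascent function of Neal and Hinton (1998). This lets us drop the condition on $m$.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, $m\ge1$, $\kappa\ge1$, and $n\ge C\kappa^2P\log^3n$. With probability at least $1-1/n$, the data have the following property.*

*If $\mathcal L$ is differentiable and $(\sigma/\kappa)$-strongly concave on $\Theta$, with maximizer $\hat\theta$, then for every $\theta_0\in\Theta$, every fresh schedule, and all $j\ge1$ and $t\ge T_j$,*

$$\mathcal L(\hat\theta)-\mathcal L(\theta_t)\le\big\{1-(2\kappa)^{-C\kappa^4}\big\}^{j-1}\{\mathcal L(\hat\theta)-\mathcal L(\theta_0)\}.$$

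The dependence on $\kappa$ is poor, but nothing else enters the rate. For bounded $\kappa$, incremental EM reaches relative accuracy $\alpha$ in $O\{\log(1/\alpha)\}$ epochs, in any dimension and however the samples are ordered and repeated within an epoch.

### 4.4 Necessity of the conditions

Call a schedule *unstable* if (1), imposed for all $t$ beyond some $t_0$, has an unbounded solution for some $d_0,\ldots,d_{t_0}$. Under such a schedule, an arbitrarily small perturbation can grow without bound. When Theorem 4.1 applies to the model in Section 2, its proof shows that no serial schedule is unstable.

**Theorem 4.3.** *Consider the model in Section 2.*

1. *(Sorted data.) For every $\rho\in(0,1)$, there are a dimension $P$ and a finitely supported covariate distribution with $\mathbb Exx^T=I$ that have the following property. If the samples are sorted by covariate and cut into $K=2P$ equal subsets, then, with probability tending to one as $m\to\infty$, some serial schedule with bounded delays is unstable.*
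2. *(Small subsets.) There is an absolute constant $P_0$ with the following property. If $x_i\sim N(0,I_{P_0})$ and $m\le c\log\{1/(1-\rho)\}$, then, with probability tending to one as $K\to\infty$, some serial schedule with bounded delays is unstable.*
3. *(Results out of order.) If $x_i\sim N(0,I_P)$, $CP\le n\le e^{cP}$ and $m\le c\rho^2P$, then, with probability at least $1-Ce^{-cP}$, some schedule with $\min_k\tau_k(t)\to\infty$, not required to be serial, is unstable.*

*In parts 2 and 3 the partition is random.*

Part 1 shows that accepting late results can be unsafe even when the log likelihood is quadratic and EM is very fast. Part 2 separates Scheme 1 from DEM, which needs no lower bound on $m$. Part 3 shows that condition (3) is what reduces the required subset size from order $P$ to a constant.

## 5 Discussion

The random partition in DEM protects the algorithm against all serial schedules at once, including those that use late results. It does so even when no subset is large enough to identify the parameter.

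The argument also applies outside EM. Let $\psi$ be a twice continuously differentiable convex loss satisfying Assumptions 1–3, and let $M$ be a proximal map. The proof of Theorem 4.1 applies without change to $s_t=\operatorname{av}_k\{\theta_{\tau_k(t)}-\alpha\nabla\psi_k(\theta_{\tau_k(t)})\}$, with $\varepsilon=C\alpha\sigma\Delta$. This is the method of Mishchenko et al. (2020). It can therefore use the step size of the full objective, where their analysis allows only step sizes of order $m/P$ for Gaussian least squares with $m\le P$.

We have not determined the sharp dependence on $\rho$. In the model of Section 2, a subset size of order $(1-\rho)^{-2}$, up to logarithms, is sufficient, while our lower bound is of order $\log\{1/(1-\rho)\}$. We have not optimized the absolute constants. The theorems concern regions where EM contracts or the log likelihood is strongly concave, and they do not say which mode is reached from an arbitrary start. Sparse designs, for which $\sigma$ grows with $P$, are not covered in a dimension-free way.

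---

# Supplementary Material

## S1 Preliminary results

### S1.1 The event

Let $A_k$ be the average of $A(z_i)$ over subset $k$. Put

$$\alpha_k(v)=v^TA_kv/\sigma,\qquad\nu^2=(P\log n)/n .$$

Let $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise. This function is even, convex and 2-Lipschitz.

**Lemma S1.** *Suppose that Assumptions 1 and 2 hold and $\nu\le1$. With probability at least $1-1/n$, for all unit $v$ and all $h\ge2$,*

$$\max_k\alpha_k(v)\le n^5,\qquad\operatorname{av}_k\{\alpha_k(v)-h\}_+\le C\Big(\frac1{mh}+\nu^2\Big). \tag{S1}$$

*If Assumption 3 also holds, then the event can be chosen so that, for all $\theta\in\Theta$ and unit $v,w$,*

$$\operatorname{av}_k\phi\Big[\frac{w^T\{\nabla^2\psi_k(\theta)-\nabla^2\bar\psi(\theta)\}v}{2\sigma}\Big]\le C\Big(\frac1m+\nu^2\Big). \tag{S2}$$

*Proof.* Rescale so that $\sigma=1$. Since $\mathbb E\operatorname{tr}A\le P\le n$, Markov's inequality gives $\sum_i\operatorname{tr}A(z_i)\le4n^3\le n^5$, except with probability $1/(4n)$. This proves the first part of (S1). In the second case of Assumption 3, we also have $\operatorname{diam}(\Theta)\sum_iB(z_i)\le4n^{12}$, except with probability $1/(4n)$.

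Fix $v$ and $h$. For $y\ge2$, Chernoff's bound gives $\Pr(\alpha_k>y)\le2^me^{-my}\le e^{-my/2}$. Integrating this tail yields $\mathbb E\exp\{m(\alpha_k-h)_+/4\}\le1+e^{-mh/2}$. The subsets are independent, so with probability at least $1-e^{-x}$,

$$\operatorname{av}_k(\alpha_k-h)_+\le\frac{4e^{-mh/2}}m+\frac{4x}n\le\frac4{mh}+\frac{4x}n .$$

Next fix $\theta,v,w$, and let $\xi_k=w^T\{\nabla^2\psi_k(\theta)-\mathbb E\nabla^2\psi(\theta,z)\}v$. We have $|w^T\nabla^2\psi\,v|\le(w^TAw+v^TAv)/2$. Bernstein's inequality for sub-exponential variables therefore gives $\Pr(|\xi_k|>y)\le2e^{-cm\min(y^2,y)}$. Hence $\mathbb E\exp\{c'm\phi(\xi_k)\}\le e$ for an absolute $c'>0$. With probability at least $1-e^{-x}$,

$$\operatorname{av}_k\phi(\xi_k)\le C(1/m+x/n).$$

On the events of the first paragraph, both averages are $n^C$-Lipschitz in $v$, $w$ and, where it matters, $\theta/\operatorname{diam}(\Theta)$. They are thus determined to within $1/n$ by their values on a net with at most $e^{CP\log n}$ points. Take $x=C'P\log n$ and a union bound over the net and over $h\in\{2,\ldots,n\}$. Other values of $h$ follow by monotonicity.

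Finally, the argument of $\phi$ in (S2) is $(\xi_k-\operatorname{av}_l\xi_l)/2$. By convexity, the left side of (S2) is at most $\operatorname{av}_k\phi(\xi_k)$. ∎

The rest of Sections S1 and S2 is deterministic and takes place on this event.

### S1.2 An oscillation seminorm

For a sequence $(x_t)$ in a normed space and a finite integer interval $I$, define

$$[x]_I=\sup\Big\{N^{-1/2}\sum_{b=1}^N\|x_{t_b}-x_{t_{b-1}}\|:\ N\ge1,\ t_0\le\cdots\le t_N\text{ in }I\Big\}.$$

This is a finite seminorm, and it suffices to take strictly increasing $t_b$. It has four immediate properties.

- It is at least the diameter of $\{x_t:t\in I\}$.
- An $L$-Lipschitz map multiplies it by at most $L$.
- If $\tau:I\to I'$ is nondecreasing, then $[x\circ\tau]_I\le[x]_{I'}$.
- It satisfies $[x]_{[a,c]}\le[x]_{[a,b]}+[x]_{[b,c]}$, because $x_t=x_{\min(t,b)}+x_{\max(t,b)}-x_b$.

We use the norm $\|\cdot\|$ for the sequence $s$ and the Euclidean norm otherwise.

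**Lemma S2.** *Let $V=[\theta]_I>0$ and $Q_j=2^{j+1}$. There are maps $\pi_j:I\to I$, $j\ge0$, such that $\pi_0\equiv\min I$ and $\theta_{\pi_j(r)}=\theta_r$ for all large $j$. For $j\ge1$, the interval $I$ splits into at most $Q_j$ intervals, called cells, on each of which $\pi_j$ and $\pi_{j-1}$ are constant, and*

$$|\theta_{\pi_j(r)}-\theta_{\pi_{j-1}(r)}|\le4V/\sqrt{Q_j}.$$

*Proof.* Scan $I$ from the left. Start a new block whenever $\theta$ is farther than $V2^{-j/2}$ from its value at the start of the current block. Let $\pi_j(r)$ be the start of the block containing $r$. If there are $N+1\ge2$ blocks, then $NV2^{-j/2}<V\sqrt N$. So there are at most $2^j$ blocks.

Take the cells to be the common refinement of the blocks at levels $j$ and $j-1$. The claims follow from $|\theta_r-\theta_{\pi_j(r)}|\le V2^{-j/2}$ and the finiteness of $I$. ∎

### S1.3 The main inequality

**Proposition S3.** *Suppose that (S1) and (S2) hold and $\Delta\le c$. For any serial schedule and any sequence $(\theta_r)$ in $\Theta$, put*

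$$e_t=\operatorname{av}_k(\nabla\psi_k-\nabla\bar\psi)(\theta_{\tau_k(t)}).$$

*Then, for $1\le t\le t'$ and $I=[\min_k\tau_k(t),\,t'-1]$,*

$$[e]_{[t,t']}\le C\sigma\Delta\,[\theta]_I .$$

*Proof.* **Step 1: normalization.** Put

$$g_k=\frac{\nabla\psi_k-\nabla\bar\psi}{10\sigma},\qquad\chi^2=C_1\Big(\frac1m+\nu^2\Big),$$

where $C_1\ge1$ is at least the constants in Lemma S1. Taking $c$ small ensures $\chi\le1/2$. Then (S1) with $h=2$ gives $\operatorname{av}_k\alpha_k(v)\le3$ for unit $v$.

For unit $v$, let $|v|_k^2=\{\alpha_k(v)+3\}/10$. If $|v|_k^2>h\ge1$, then $\alpha_k(v)>7h$, and so $|v|_k^2\le\alpha_k(v)-2h$. Therefore

$$|v|_k^2\le n^5,\qquad\operatorname{av}_k|v|_k^2\le1,\qquad\operatorname{av}_k|v|_k^2\,1\{|v|_k^2>h\}\le C\Big(\frac1{mh}+\nu^2\Big). \tag{S3}$$

For distinct $x,y\in\Theta$ and unit $w$, let $v=(x-y)/|x-y|$ and $X_k=w^T\{g_k(x)-g_k(y)\}/|x-y|$. This is the mean of $w^T\nabla g_k\,v$ along the segment from $y$ to $x$. We have $-3\sigma I\preceq\nabla^2\psi_k-\nabla^2\bar\psi\preceq A_k$. Together with (S2) and Jensen's inequality, this gives

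$$|X_k|\le|w|_k|v|_k,\qquad\operatorname{av}_k\min(X_k^2,1)\le\chi^2. \tag{S4}$$

**Step 2: reduction to one level.** We may assume $V=[\theta]_I>0$. Fix $t\le t_0<\cdots<t_N\le t'$ and unit vectors $w_1,\ldots,w_N$. We must show that

$$Z=\sum_{b=1}^Nw_b^T\operatorname{av}_k\{g_k(\theta_{\tau_k(t_b)})-g_k(\theta_{\tau_k(t_{b-1})})\}\le C\Delta V\sqrt N .$$

By Lemma S2,

$$g_k(\theta_r)=g_k(\theta_{\min I})+\sum_{j\ge1}\{g_k(\theta_{\pi_j(r)})-g_k(\theta_{\pi_{j-1}(r)})\}.$$

The first term cancels in $Z$. Fix a level $j$, write $Q=Q_j$, and number its cells from left to right. On cell $a$, the pair $(\theta_{\pi_j(r)},\theta_{\pi_{j-1}(r)})$ is a constant $(x_a,y_a)$. Define $v_a$ and $X_k(a,b)$ as in Step 1 from $x_a,y_a,w_b$. If $x_a=y_a$, take $X_k(a,b)=0$ and any unit $v_a$.

Let $a_k(b)$ be the cell containing $\tau_k(t_b)$. It is nondecreasing in $b$. Call $b$ *active* for $k$ if $a_k(b)>a_k(b-1)$. Inactive indices contribute zero at level $j$.

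Let $\Pi_k$ consist of the pairs $(a_k(b-1),b)$ and $(a_k(b),b)$ for all active $b$. Each $a$ and each $b$ occurs in at most two pairs of $\Pi_k$. With $R=R_j=\max(N/Q,Q/N)$, this gives

$$|\Pi_k|\le2\min(N,Q)=2\sqrt{NQ/R}.$$

Since $|x_a-y_a|\le4V/\sqrt Q$,

$$Z\le4V\sqrt N\sum_{j\ge1}Z_j,\qquad Z_j=\frac1{\sqrt{NQ}}\operatorname{av}_k\sum_{(a,b)\in\Pi_k}|X_k(a,b)| . \tag{S5}$$

**Step 3: bounds for large $R$.** Since $|X_k|\le n^5$,

$$Z_j\le2n^5R^{-1/2}. \tag{S6}$$

For $h\ge1$, call a pair *heavy* for $k$ if $|w_b|_k^2>h$ or $|v_a|_k^2>h$. By (S4) and the Cauchy–Schwarz inequality, pairs of the first kind contribute at most

$$\Big(2\sum_b\operatorname{av}_k|w_b|_k^2\,1\{|w_b|_k^2>h\}\Big)^{1/2}\Big(2\sum_a\operatorname{av}_k|v_a|_k^2\Big)^{1/2}$$

to $\sqrt{NQ}\,Z_j$. The second kind is symmetric. By (S3), the heavy pairs contribute at most $C\{(mh)^{-1/2}+\nu\}$ to $Z_j$. Every other pair has $|X_k|\le h$, so together these contribute at most $2hR^{-1/2}$. Taking $h=R^{1/3}$ gives

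$$Z_j\le C(R^{-1/6}+\nu). \tag{S7}$$

**Step 4: a bound for every $R$.** Take $h=1$. The heavy pairs contribute at most $C\chi$ to $Z_j$. For the other pairs, $|X_k|$ equals $Y_k=\min(|X_k|,1)$. By (S4), $\operatorname{av}_kY_k(a,b)^2\le\chi^2$ for each fixed pair. The sets $\Pi_k$ vary with $k$, and we use (3) to limit this variation.

Let $\bar a(b)$ be the cell containing $t_{b-1}$, and set $\bar a(N+1)=Q$. Define the *lag* of a pair by $\ell(a,b)=\bar a(b)-a$. We claim that, for every $k$,

$$\sum_{(a,b)\in\Pi_k}\ell(a,b)_+\le4Q . \tag{S8}$$

Let $b_1<b_2<\cdots$ be the active indices of $k$, and take $i$ such that $b_{i+2}$ exists. The worker reports at some $p\in(t_{b_i-1},t_{b_i}]$ and at some $p'\in(t_{b_{i+1}-1},t_{b_{i+1}}]$. By (3),

$$\tau_k(t_{b_{i+2}-1})\ge\tau_k(p')\ge p-1\ge t_{b_i-1}.$$

Thus $a_k(b_{i+2}-1)\ge\bar a(b_i)$. The nonnegative numbers $\bar a(b_i)-a_k(b_i-1)$ therefore sum to at most $Q$ over odd $i$, and likewise over even $i$. The $i$th of these numbers bounds the lags of both pairs containing $b_i$. This proves (S8).

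We now bound $\operatorname{av}_k\sum_{\Pi_k}Y_k$ in three ranges.

*Pairs with $\ell\le0$.* These satisfy $\bar a(b)\le a\le\bar a(b+1)$, because $\tau_k(t_b)<t_b$. They lie in a set of at most $N+Q$ pairs that does not depend on $k$. By Cauchy–Schwarz, they contribute at most

$$\{2\min(N,Q)\}^{1/2}\{(N+Q)\chi^2\}^{1/2}\le2\chi\sqrt{NQ}.$$

*Pairs with $1\le\ell\le\chi^{-2}$.* At most $N$ pairs have any given lag. By Cauchy–Schwarz and (S8), these pairs contribute at most

$$(4Q)^{1/2}\Big(\sum_{(a,b):\,1\le\ell\le\chi^{-2}}\frac{\operatorname{av}_kY_k(a,b)^2}{\ell(a,b)}\Big)^{1/2}\le C\chi\sqrt{\log(1/\chi)}\,\sqrt{NQ}.$$

*Pairs with $\ell>\chi^{-2}$.* By (S8), each $\Pi_k$ contains at most $\min(2N,4Q\chi^2)\le3\chi\sqrt{NQ}$ of them, and $Y_k\le1$.

Together these bounds give

$$Z_j\le C\chi\sqrt{\log(1/\chi)}. \tag{S9}$$

**Step 5: summation.** By (S6), (S7) and (S9),

$$Z_j\le C\min\{\chi\sqrt{\log(1/\chi)},\,R_j^{-1/6}\}+C\min\{\nu,\,n^5R_j^{-1/2}\}.$$

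Each range $[2^i,2^{i+1})$ contains $R_j$ for at most two values of $j$. Since $\nu\ge n^{-1/2}$ and $1/\chi\le\sqrt m\le\sqrt n$,

$$\sum_jZ_j\le C\chi\log^{3/2}(1/\chi)+C\nu\log n\le C\Delta .$$

Substituting in (S5) completes the proof. ∎

## S2 Proofs of the results in Sections 4.2 and 4.3

### S2.1 Proof of Theorem 4.1

With $e_t$ as in Proposition S3, equation (2) becomes

$$s_t=\operatorname{av}_kG(s_{\tau_k(t)})+e_t,\qquad e_1=0 .$$

Let $r_0=\|s_0-\hat s\|$. Suppose that $s_0,\ldots,s_{t^*-1}\in\mathcal B$, and put $U(t)=[s]_{[t,t^*]}$. The properties of the seminorm and Proposition S3 give, for $1\le t\le t^*$,

$$U(t)\le\rho\operatorname{av}_kU\{\tau_k(t)\}+\varepsilon\max_kU\{\tau_k(t)\}. \tag{S10}$$

In particular $U(1)\le qU(0)$. Also $U(0)\le\|s_1-s_0\|+U(1)$ and $\|s_1-s_0\|\le2r_0$. Hence $U(0)\le2r_0/(1-q)$, and

$$\|s_{t^*}-\hat s\|\le\rho r_*+|e_{t^*}-e_1|\le\rho r_*+\frac{2\varepsilon r_0}{1-q}\le r_* .$$

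By induction on $t^*$, all iterates lie in $\mathcal B$. Induction on $t$ in (S10) then gives

$$\|s_t-s_{t^*}\|\le U(t)\le\frac{2r_0u_t}{1-q}\qquad\text{for all }t^*\ge t. \tag{S11}$$

We have $u_t\le1$ for all $t$. For $t\ge T_{j+1}$, all $\tau_k(t)$ are at least $T_j$. By induction, $u_t\le q^j$ for $t\ge T_j$.

Now fix $t$. Neither $s_t$ nor $u_t$ depends on the schedule after $t$, so we may continue the schedule synchronously. The continued schedule is serial, and its iterates follow $G$ and converge to $\hat s$. Letting $t^*\to\infty$ in (S11) proves (4). ∎

For the remark in Section 4.4, take $r_*=\infty$ and suppose that the recursion holds only for $t>t_0$. Then (S10) still holds for these $t$. So $U(0)\le[s]_{[0,t_0+1]}+qU(0)$ for every $t^*>t_0$, and the solution is bounded.

### S2.2 Proof of Corollary 4.1

The claim holds at $t=0$. If it holds before $t$, then (4) gives

$$u_t\le\eta^{x_t/D}\Big(\rho\eta^{-D_0/D}+\frac{\rho\delta+\varepsilon}\eta\Big)\le\eta^{x_t/D}\Big(\frac{1+\rho}2+\frac{1-\rho}2\Big)=\eta^{x_t/D}.\qquad∎$$

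### S2.3 Proof of Theorem 4.2

Write $|d|_{A_k}^2=d^TA_kd$ and $\mu=\sigma/\kappa$. By (S1), $\operatorname{av}_kA_k\preceq C\sigma I$.

**Step 1: a maximal inequality.** Let $\mathcal S$ contain at most $\delta K$ workers, where $0<\delta\le1$. For any sequence $\theta$,

$$\operatorname{av}_k1_{\mathcal S}(k)\max_{a\le r\le b}|\theta_r-\theta_a|_{A_k}^2\le C\sigma\big(\sqrt\delta+\nu^2\log^2n\big)[\theta]_{[a,b]}^2 . \tag{S12}$$

To see this, take $Q\ge4$ unit vectors $v_i$. We have $\max_i\alpha_k(v_i)\le h+\sum_i\{\alpha_k(v_i)-h\}_+$. With $h=\sqrt{Q/\delta}$, (S1) gives

$$\operatorname{av}_k1_{\mathcal S}(k)\max_i\alpha_k(v_i)\le\min\{C(\sqrt{\delta Q}+Q\nu^2),\,n^5\}.$$

Apply Lemma S2 and Minkowski's inequality. The square root of the left side of (S12) is at most

$$C\sqrt\sigma\,[\theta]_{[a,b]}\sum_{j\ge1}\min\{\delta^{1/4}Q_j^{-1/4}+\nu,\ n^{5/2}Q_j^{-1/2}\}.$$

The sum is at most $C(\delta^{1/4}+\nu\log n)$, which proves (S12).

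**Step 2: the ascent function.** Define

$$D_k(\theta,x)=\psi_k(\theta)-\psi_k(x)-\nabla\psi_k(x)^T(\theta-x).$$

As a function of $\theta\in\mathbb R^P$, it is convex and nonnegative, and its Hessian is at most $A_k$. The resulting quadratic upper bound is nonnegative along every line, so

$$|d^T\nabla_\theta D_k(\theta,x)|\le\sqrt{2D_k(\theta,x)}\,|d|_{A_k},\qquad D_k(\theta+d,x)\le2D_k(\theta,x)+|d|_{A_k}^2. \tag{S13}$$

Let $f_t(\theta)=-\mathcal L(\theta)+\operatorname{av}_kD_k(\theta,\theta_{\tau_k(t)})$. Up to a constant, this equals $\bar\omega(\theta)-\theta^Ts_t$. So $\theta_t$ minimizes the $\mu$-strongly convex function $f_t$ on $\Theta$. Put $\Psi_t=f_t(\theta_t)$, which is the negative of the function of Neal and Hinton (1998). For a fresh schedule,

$$\Psi_t-\Psi_{t+1}\ge\operatorname{av}_k1\{k\text{ reports at }t+1\}\,D_k(\theta_t,\theta_{\tau_k(t)})+\frac\mu2|\theta_{t+1}-\theta_t|^2. \tag{S14}$$

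**Step 3: one time interval.** Let $1\le a\le b$, and let $\mathcal S=\mathcal S(a,b)$ be the set of workers that report in $(a,b]$. For $k\in\mathcal S$, let $r_k+1$ be the time of the first such report. Put

$$W=\operatorname{av}_k1_{\mathcal S}(k)\,D_k(\theta_a,\theta_{\tau_k(a)}).$$

Since $\tau_k(r_k)=\tau_k(a)$, (S13) and (S14) give

$$W\le2(\Psi_a-\Psi_b)+\operatorname{av}_k1_{\mathcal S}(k)\,|\theta_{r_k}-\theta_a|_{A_k}^2 . \tag{S15}$$

Let $\tilde f$ be $f_a$ with the terms of the workers in $\mathcal S$ removed. It is $\mu$-strongly convex, and $\tilde f\le f_b$. For $\theta=\theta_a+d\in\Theta$, we have $d^T\nabla f_a(\theta_a)\ge0$. So (S13) and Cauchy–Schwarz give

$$\tilde f(\theta)\ge\Psi_a-W-C\sqrt{\sigma W}\,|d|+\frac\mu2|d|^2\ge\Psi_a-C\kappa W+\frac\mu4|d|^2 .$$

Taking $\theta=\theta_b$ and using $\tilde f(\theta_b)\le\Psi_b\le\Psi_a$, we obtain

$$\sigma|\theta_b-\theta_a|^2\le C\kappa^2W. \tag{S16}$$

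If $\mathcal S$ contains every worker, then $\tilde f=-\mathcal L$. Taking $\theta=\hat\theta$ then gives

$$\Psi_a+\mathcal L(\hat\theta)\le C\kappa W. \tag{S17}$$

**Step 4: induction on the number of reporting workers.** Fix a horizon $t^*$ and a number $\delta$ with $1/\delta$ a positive integer. Let $\lambda_i$ be the least nonnegative constant such that

$$\sigma|\theta_b-\theta_a|^2\le\lambda_i(\Psi_a-\Psi_b)$$

for all $1\le a\le b\le t^*$ with $|\mathcal S(a,b)|\le i\delta K$. It is finite by (S14), and $\lambda_0=0$. The same inequality holds on all subintervals of such an interval. By Cauchy–Schwarz, $\sigma[\theta]_{[a,b]}^2\le\lambda_i(\Psi_a-\Psi_b)$.

Take such an interval with $i\ge1$. Let $b'$ be the largest time in $[a,b]$ with $|\mathcal S(a,b')|\le(i-1)\delta K$. In (S15), bound the terms with $r_k\le b'$ by (S12) on $[a,b']$, applied to the set of all workers.

Any remaining workers lie in $\mathcal S(a,b)\setminus\mathcal S(a,b'+1)$, which has fewer than $\delta K$ elements. Bound their terms by (S12) on $[a,b]$. With $\zeta=\sqrt\delta+\nu^2\log^2n$, this gives

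$$W\le C(1+\lambda_{i-1}+\zeta\lambda_i)(\Psi_a-\Psi_b). \tag{S18}$$

By (S16), $\lambda_i\le C_2\kappa^2(1+\lambda_{i-1}+\zeta\lambda_i)$ for an absolute constant $C_2\ge1$. Choose $1/\delta=\lceil16C_2^2\kappa^4\rceil$. Together with the condition on $n$, this ensures $C_2\kappa^2\zeta\le1/2$. Hence $\lambda_i\le2C_2\kappa^2(1+\lambda_{i-1})$, and $\lambda_{1/\delta}\le(2\kappa)^{C\kappa^4}$ for every horizon.

**Step 5: conclusion.** For $j\ge1$, every worker reports in $(T_j,T_{j+1}]$. So (S17) and (S18) give

$$\Psi_{T_j}+\mathcal L(\hat\theta)\le(2\kappa)^{C\kappa^4}(\Psi_{T_j}-\Psi_{T_{j+1}}).$$

Thus $\Psi_{T_j}+\mathcal L(\hat\theta)$ contracts by the stated factor in each epoch. The theorem follows because $\Psi_t$ is nonincreasing, $-\mathcal L(\theta_t)\le\Psi_t$, and $\Psi_{T_1}=\Psi_1\le f_1(\theta_0)=-\mathcal L(\theta_0)$. ∎

## S3 Proof of Theorem 4.3

### S3.1 An unstable configuration

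**Lemma S4.** *For every $\varrho\in(0,1]$, there are a dimension $P$, distinct vectors $x^{(1)},\ldots,x^{(2P)}$ with $\sum_kx^{(k)}x^{(k)T}=I$, a number $\eta>0$, and a serial schedule with bounded delays that have the following property. The recursion*

$$d_t=N_0d_{t-1}+\sum_{k=1}^{2P}N_kd_{\tau_k(t)},$$

*imposed for large $t$, has an unbounded solution whenever $|N_0|\le\eta$ and $|N_k-\varrho x^{(k)}x^{(k)T}|\le\eta$ for all $k$. Apart from the start, the schedule satisfies (3) with $p$ in place of $p-1$.*

*Proof.* Let $J\ge2$, and let $H_0$ be the symmetric $J\times J$ matrix with entries $1/\{\pi(J+3/2-i-l)\}$. With its columns reversed, it is a section of the Toeplitz operator on $\ell^2(\mathbb Z)$ with entries $1/\{\pi(l-i+1/2)\}$. The symbol of that operator has modulus one, so $|H_0|\le1$. Put $P=2J$ and

$$H=\begin{pmatrix}H_0&(I-H_0^2)^{1/2}\\(I-H_0^2)^{1/2}&-H_0\end{pmatrix},\qquad\Gamma_{il}=H_{il}\,1\{i+l\le J+1\}.$$

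Both matrices are symmetric, and $H^2=I$. Let $v$ have its first $J$ entries equal to $J^{-1/2}$ and the others zero. Then

$$v^T\Gamma v=\frac1\pi\sum_{p=0}^{J-1}\frac{1-p/J}{p+1/2}\ge\frac{\log J-1}\pi .$$

Choose $J$ so that $3\varrho\,v^T\Gamma v>16$.

Form two groups of $P$ workers. The vectors $x^{(k)}$ of the first group are the columns of $I/\sqrt2$, and those of the second are the columns of $H/\sqrt2$. They are distinct, because each column of $H$ has at least two nonzero entries.

The groups take turns in sweeps of $P$ iterations, and worker $l$ of the sweeping group reports at the $l$th iteration. Worker $i$ of the other group reads the iterate that is current after $(J+1-i)_+$ reports of the sweep. It reports its result in the next sweep. This defines a periodic schedule on all integers, which we restrict to $t\ge1$ by replacing negative read times with zero.

First take $N_0=0$ and $N_k=\varrho x^{(k)}x^{(k)T}$. Let $y_r\in\mathbb R^P$ list the numbers $\sqrt2\,x^{(k)T}d$ reported in sweep $r$. If the stored lists of the two groups are $y'$ and $y''$, then $d=\varrho(y'+Hy'')/2$. During sweep $r$, the entries of $y_{r-2}$ are replaced one at a time by those of $y_r$. The reading rule therefore gives

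$$y_{r+1}=\frac\varrho2\{y_{r-1}+\Gamma y_r+(H-\Gamma)y_{r-2}\}.$$

There is a nonzero solution $y_r=\lambda^ry$ whenever the symmetric matrix

$$E(\lambda)=\lambda^3I-\frac\varrho2\{(\lambda^2-1)\Gamma+\lambda I+H\}$$

is singular. We have $v^TE(2)v\le8-\frac32\varrho\,v^T\Gamma v<0$, while $E(\lambda)$ is positive definite for large $\lambda$. So $E(\lambda)$ is singular for some $\lambda>2$, and the corresponding sequence $d_t$ grows exponentially.

Since the delays are bounded, one period acts on a finite window of past iterates by a fixed matrix. We have shown that its spectral radius exceeds one. The spectral radius is continuous in $N_0,\ldots,N_{2P}$, which gives $\eta$. ∎

### S3.2 Proof of part 1

Apply Lemma S4 with $\varrho=\rho$. Let the covariates be uniform on the $2P$ points $\sqrt{2P}\,x^{(k)}$, and sort the samples by $k$. As $m\to\infty$, the law of large numbers gives $\hat\Sigma\to I$ and $\hat\Sigma_k/K\to x^{(k)}x^{(k)T}$ in probability. The lemma then applies to (1) with probability tending to one. ∎

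### S3.3 Proof of part 2

Apply Lemma S4 with $\varrho=1$, and let $P_0$ be its dimension. Fix a small absolute constant $\zeta\in(0,1/2)$. Say that a worker has type $k$ if all its covariates lie within $\zeta$ of $x^{(k)}$. The types are disjoint, and each has probability at least $p^m$ for some $p=p(\zeta)\in(0,1)$.

With probability tending to one, $|\hat\Sigma|\le2$ and we can select $\delta K=\lceil p^mK/2\rceil$ workers of each type. Let $B_k$ be the sum of $\hat\Sigma_l/K$ over the selected workers of type $k$. Then $B_k=\delta\{x^{(k)}x^{(k)T}+O(\zeta)\}$. Put $F=\hat\Sigma-\sum_kB_k$, so that $0\preceq F\preceq\hat\Sigma$.

Replace each iteration of the schedule in Lemma S4 by a block of $R$ iterations. The selected workers of type $k$ act together as worker $k$, reporting at the starts of blocks and reading at the ends of blocks. All other workers use $\tau(t)=t-1$. This schedule is serial and has bounded delays. By (1), the iterates at the ends of blocks satisfy the recursion in Lemma S4 with

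$$N_0=(\rho\hat\Sigma^{-1}F)^R,\qquad N_k=(I-N_0)\Big\{(1-\rho)\hat\Sigma+\rho\sum_lB_l\Big\}^{-1}\rho B_k .$$

The spectral radius of $\rho\hat\Sigma^{-1}F$ is at most $\rho$, so $|N_0|\le\zeta$ for large $R$.

Take $c=1/\log\{1/(\zeta p)\}$. The condition on $m$ gives $1-\rho\le(\zeta p)^m\le2\zeta\delta$ and $\rho\ge1/2$. Hence $N_k=x^{(k)}x^{(k)T}+O(\zeta)$, with an absolute implied constant. The lemma applies if $\zeta$ is small enough. ∎

### S3.4 Proof of part 3

Let $X_k$ be the $m\times P$ covariate matrix of subset $k$. We may assume $m\le P/4$. Standard Gaussian estimates (Vershynin, 2018) show that the following hold together with probability at least $1-Ce^{-cP}$:

- the $m$th singular value of every $X_k$ is at least $\sqrt P/4$;
- $|\hat\Sigma|\le2$;
- $n^{-1}\sum_i|x_i^Tw|\ge|w|/2$ for all $w$.

On this event,

$$\operatorname{av}_k|\hat\Sigma_kw|\ge\frac{\sqrt P}{4m}\operatorname{av}_k|X_kw|\ge\frac{\sqrt P}{4\sqrt m}\cdot\frac1n\sum_i|x_i^Tw|\ge\frac18\sqrt{\frac Pm}\,|w| .$$

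Put $N_k=\rho\hat\Sigma^{-1}\hat\Sigma_k/K$. If $m\le\rho^2P/1024$, then $\sum_k|N_k^Tw|\ge2|w|$ for all $w$. The left side is the support function of the Minkowski sum $\sum_kN_k\mathcal U$, where $\mathcal U$ is the Euclidean unit ball. Hence $\sum_kN_k\mathcal U\supseteq2\mathcal U$.

We build the schedule in stages, following the idea of Chazan and Miranker (1969). The iterates of stage 0 are the vertices of $[-1,1]^P$. In stage $j+1$, let $(\tau_1,\ldots,\tau_K)$ run through all $K$-tuples of times from stage $j$. Every stage is finite, so $\min_k\tau_k(t)\to\infty$.

If $\mathcal C_j$ is the convex hull of the iterates of stage $j$, then $\mathcal C_{j+1}=\sum_kN_k\mathcal C_j$. By induction $\mathcal C_j\supseteq2^j\mathcal U$, so the solution is unbounded. ∎
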